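\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\Sym}{\mathrm{Sym}^2}
\newcommand{\poly}{\mathrm{poly}}
\renewcommand{\vec}{\mathbf}

\title{Generalized Topic Modeling Without Pure Documents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the generalized topic model of Blum and Haghtalab, a paragraph $\vec x$ belongs to topic $i$ to degree $f(\vec v_i\cdot\vec x)$, where $f$ is an unknown increasing link function. Their algorithms locate the topic vectors $\vec v_i$ using documents that are almost entirely about one topic. We ask which links make such documents unnecessary.

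For analytic links and at least five topics, we give a complete answer. Documents from an arbitrarily small open set of mixtures determine the topic directions, unless the link is a polynomial of degree at most two or an exponential. Both exceptions are real, and with four topics or fewer there are others. For every remaining link and a fixed number of topics, we recover the directions to error $\epsilon$ from $\mathrm{polylog}(1/\epsilon)$ noise-free documents, without knowing the link. For polynomial links of degree at least three, we give an algorithm that is also polynomial in the number of topics and tolerates Gaussian noise on every document.
\end{abstract}

\section{Introduction}

In a standard topic model, long documents lie in a simplex whose corners are the topics. Many simplices contain the same documents, so a provable algorithm needs an assumption that singles one out. The usual choices are anchor words \cite{AGM}, nearly pure documents \cite{BBK}, data that is sufficiently scattered toward the boundary \cite{HFS,CHYL}, or a prior of known form such as the Dirichlet \cite{AFHKL}.

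Blum and Haghtalab \cite{BH} proposed a broader model. A document is a pair of paragraphs that agree on the $k$ memberships $f(\vec v_i\cdot\vec x)$ and are otherwise almost arbitrary. Differences of paragraphs reveal the span of the $\vec v_i$, and extreme points within that span reveal the topics. They treat an unknown nonlinear link $f$ in the same way, with extreme rays in place of extreme points. In both cases the corpus must contain pure or nearly pure documents.

A nonlinear link, however, supplies information that this method leaves unused. Memberships add up to one, so the documents lie on the hypersurface $\sum_i f(\vec v_i\cdot\vec x)=1$. For a linear link this is a hyperplane, and a piece of it says nothing about the corners. For other links it bends, and the way it bends depends on the topics. Suppose, then, that there are ten topics and that every document devotes between 9\% and 11\% of itself to each. Could we still tell what the topics are, knowing neither the link nor the distribution of mixtures?

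We show that we can, and we determine the exceptions. For $k\ge5$ and an analytic link, any open set of mixtures determines the topic directions unless
\[
f(t)=a+bt+ct^2\qquad\text{or}\qquad f(t)=a+be^{ct}
\]
(Theorem~\ref{thm:main}). Thus the logistic link, the probit link, $\sqrt t$ and $t^3$ need no pure documents, while $t$, $t^2$ and the noisy-or link $1-e^{-t}$ need some further assumption. The number five cannot be lowered. We also give two algorithms. One handles every non-exceptional link when $k$ is fixed and there is no noise (Theorem~\ref{thm:alg}). The other handles polynomial links in time polynomial in $k$, even when every document is noisy (Theorem~\ref{thm:poly}). The guarantees in \cite{BH} require a positive fraction of noise-free documents.

The closest earlier use of the sum-to-one constraint is by Yang et al.\ \cite{YFSH} and Lyu and Fu \cite{LF}. In their model, unknown nonlinearities act on known coordinates. A functional equation removes them and leaves a linear mixture, which still needs one of the assumptions above. Here the coordinates are the unknowns, and the nonlinearity is what identifies them. Our question is also related to identifying a sum of ridge functions from its values, where the quadratic exception \cite{Yuan} and the use of Hessians \cite{FVD} are familiar. We see only a piece of one level set, so the function is known only up to multiplication by another unknown function. Controlling this multiplier is the main difficulty, and it is the source of the exponential exception.

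After setting up the model, we start with polynomial links, for which the multiplier can be taken to be constant. We then turn to general links.

\section{Preliminaries}\label{sec:prelim}

A \emph{link} is a real-analytic bijection $f$ from an open interval $J$ onto $(0,1)$, with $f'>0$. We call a function \emph{quadratic} if it is a polynomial of degree at most two, \emph{exponential} if it equals $a+be^{ct}$ with $bc\ne0$, and \emph{exceptional} if it is either.

Let $\vec v_1,\dots,\vec v_k\in\R^n$ be linearly independent, with span $E$, and let $V$ be the matrix with these columns. Let $\P$ be a distribution on the open probability simplex $\Delta\subset\R^k$. To generate a document we draw $\vec w\sim\P$, and then draw $(\vec x^1,\vec x^2)$ from any distribution under which
\[
f(\vec v_i\cdot\vec x^1)=f(\vec v_i\cdot\vec x^2)=w_i\qquad\text{for all }i\in[k].
\]
Then $\vec x^1-\vec x^2\in E^\perp$. As in \cite{BH}, the paragraphs must differ enough: we assume that no proper subspace of $E^\perp$ contains $\vec x^1-\vec x^2$ almost surely.

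An \emph{explanation} of the corpus consists of linearly independent vectors $\vec u_1,\dots,\vec u_k$ and continuous, strictly monotone functions $g_1,\dots,g_k$ on open intervals, such that almost surely $g_j(\vec u_j\cdot\vec x^1)=g_j(\vec u_j\cdot\vec x^2)$ and these $k$ values sum to one. It is \emph{faithful} if the $\vec u_j$ are the $\vec v_i$ up to order and scaling. An unknown link can absorb a change of scale, so our goal is to learn directions. The \emph{error} of unit vectors $\hat{\vec v}_i$ is $\max_i\|\hat{\vec v}_i-\vec v_i/\|\vec v_i\|\|$, minimized over orderings and signs. Running times count arithmetic operations.

\subsection*{The Surface of Documents}

Let $R$ be the space of linear forms on $E$, with basis $t_i(\vec y)=\vec v_i\cdot\vec y$. The projection of a paragraph onto $E$ lies on
\[
S=\{F=0\},\qquad F=\sum_{i=1}^k f(t_i)-1,
\]
and the map from $\vec w$ to this projection is a diffeomorphism $\Delta\to S$. A \emph{patch} is a nonempty connected open subset of $S$.

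In any explanation, monotonicity gives $\vec u_j\cdot(\vec x^1-\vec x^2)=0$, so $\vec u_j\in E$. The forms $s_j(\vec y)=\vec u_j\cdot\vec y$ are therefore a second basis of $R$. If the support of $\P$ has nonempty interior in $\Delta$, then by continuity $\sum_jg_j(s_j)=1$ on a patch. So our question is whether a patch can have an equation with separated variables in two different bases.

\section{An Easier Case with Polynomial Links}\label{sec:poly}

When $f$ is a polynomial, $S$ has only one equation of lowest degree, and we can learn that equation directly.

\medskip\noindent\textbf{The Setting:}
Let $k\ge3$, and fix a polynomial link of degree $d\ge3$ with $f'>0$ on the closure of $J$. Every paragraph is observed with independent noise $\mathcal N(\vec0,\sigma^2I_n)$ added. The learner knows $d$ and $\sigma$, but not $f$. We assume that $\|\vec x^j\|,\|V\|,\|V^+\|\le M$, and that the nonzero eigenvalues of $\E[(\vec x^1-\vec x^2)(\vec x^1-\vec x^2)^\top]$ are at least $\delta_0$.

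In place of pure documents we ask for some variety in the mixtures. Let $r=\min\{k,d+1\}$ and $\rho\ge1$. We assume that $\P$ is \emph{$\rho$-spread}: with probability at least $1/2$ over $\vec w$, for every set $K$ of $r$ topics, the conditional law of $\vec w_K$ given the other weights has density at most $\rho$ on its $(r-1)$-dimensional slice. For example, the uniform distribution on a copy of $\Delta$ shrunk by a factor $\lambda$ is $\rho$-spread with $\rho=d!\,(2k^2/\lambda)^d$, because its barycentric coordinates all exceed $1/(2k^2)$ with probability at least $1/2$.

\medskip\noindent\textbf{Algorithm and Analysis:}
Phase 1 is that of \cite{BH}. Phase 2 fits a polynomial equation by adjusted least squares \cite{UM}. It uses the Hermite polynomials $H_\alpha(\vec y)=\E(\vec y+\sqrt{-1}\,\sigma\vec g)^\alpha$, with $\vec g$ standard Gaussian, which satisfy $\E H_\alpha(\vec y+\sigma\vec g)=\vec y^\alpha$.

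\begin{algorithm}[ht]
\caption{\textsc{Polynomial Links --- With Noise}}\label{alg:poly}
\textbf{Phase 1:} Let the columns of $\hat U$ be the bottom $k$ eigenvectors of the empirical second moment matrix of the differences $\hat{\vec x}^1-\hat{\vec x}^2$.\\
\textbf{Phase 2:} On fresh documents, let $\hat\Sigma_{\alpha\beta}$ be the average of $H_{\alpha+\beta}(\hat U^\top\hat{\vec x}^1)$, for $|\alpha|,|\beta|\le d$. Let $\hat F$ be the polynomial whose coefficients form the bottom eigenvector of $\hat\Sigma$.\\
\textbf{Phase 3:} Decompose the degree-$d$ part of $\hat F$, as a tensor, into $k$ rank-one terms (Proposition~\ref{prop:tensor}).\\
\textbf{Output:} The unit directions of these terms, multiplied by $\hat U$.
\end{algorithm}

We need to know that only polynomials close to a multiple of $F$ can nearly vanish on the data. This is the content of the next lemma, proved in Appendix~\ref{app:gap}. Here $\|p\|$ is the Euclidean norm of the coefficients of $p$.

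\begin{lemma}\label{lem:gap}
There is $C=C(f)$ such that every polynomial $p(t_1,\dots,t_k)$ of degree at most $d$ satisfies $(\E\,p^2)^{1/2}\ge(k\rho)^{-C}\min_\lambda\|p-\lambda F\|$, where the expectation is over noise-free paragraphs.
\end{lemma}

\begin{theorem}[Polynomial Links]\label{thm:poly}
With probability at least $2/3$, Algorithm~\ref{alg:poly} achieves error $\epsilon$ using $\poly(n,\rho,M,\sigma,1/\delta_0,1/\epsilon)$ documents and time. The polynomial depends only on $f$.
\end{theorem}

\begin{proof}
Write $\poly$ for a polynomial in $n,\rho,M,\sigma,1/\delta_0$, and let $\eta>0$ be small. Noise adds $2\sigma^2I_n$ to the second moment matrix of the differences. By Chebyshev's inequality and the Davis--Kahan theorem \cite{DK}, $\poly/\eta^2$ documents give $\|\hat U-U\|\le\eta$ with probability $0.99$, for some orthonormal basis $U$ of $E$.

Given $\hat U$, the entries of $\hat\Sigma$ are averages of unbiased estimates of moments of $\hat U^\top\vec x^1$, each of variance at most $\poly$. So with as many further documents, $\|\hat\Sigma-\Sigma\|\le\poly\cdot\eta$ with probability $0.99$, where $\Sigma$ is the moment matrix of $\vec y=U^\top\vec x^1$.

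Changing variables between $\vec y$ and $(t_i)$ distorts coefficient norms by at most $\poly$. By Lemma~\ref{lem:gap}, $F$ spans the kernel of $\Sigma$ and the next eigenvalue is at least $1/\poly$. Hence $\hat F$ is within $\poly\cdot\eta$ of $\pm F/\|F\|$. The degree-$d$ part of the latter is
\[
c\sum_i\tilde{\vec v}_i\otimes\tilde{\vec v}_i\otimes\tilde{\vec v}_i^{\otimes(d-2)},\qquad \tilde{\vec v}_i=U^\top\vec v_i,\quad 1/\poly\le|c|\le\poly.
\]
The Gram matrices of the three factors are entrywise powers of $V^\top V$, so their condition numbers are at most $\poly$. Proposition~\ref{prop:tensor} completes the proof, with $\eta=\epsilon/\poly$.
\end{proof}

\section{Allowing General Links}\label{sec:general}

For a general link there is no degree to minimize, and $\kappa F=0$ is an equation of $S$ for every nonvanishing function $\kappa$. We must find out when such an equation can be separated in another basis.

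\medskip\noindent\textbf{The Setting:}
Let $k\ge5$, let $f$ be any link, and let the documents be noise-free.

\medskip\noindent\textbf{Algorithm and Results:}
Our main result is the following classification.

\begin{theorem}[Identifiability]\label{thm:main}
Let $k\ge5$.
\begin{enumerate}
\item If $f$ is not exceptional and the support of $\P$ has nonempty interior in $\Delta$, then every explanation is faithful.
\item If $f$ is exceptional, there is a ball in $\Delta$ such that every $\P$ supported in it admits an unfaithful explanation. That explanation uses a single smooth increasing function $g:\R\to(0,1)$ for all topics. If $0\notin J$, the ball can be replaced by any compact subset of $\Delta$.
\end{enumerate}
\end{theorem}

The algorithm estimates the curvature of $S$ near one document and looks for a basis that fits it. Write a hypersurface in $\R^k$ as a graph $y_k=\psi(\vec z)$, where $\vec z=(y_1,\dots,y_{k-1})$. For a matrix $B$ with columns $\vec b_i$, let $h_i$ be the derivative of $y_k-\psi$ along $\vec b_i$. The vectors $\vec b_{ij}=h_j\vec b_i-h_i\vec b_j$ are tangent to the graph. Regarding $\psi$ as a function on $\R^k$, define
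\[
T_\psi(B,\vec z)=\big(\nabla^2\psi(\vec b_{ij},\vec b_{i'j'})\big)_{i,j,i',j'\text{ distinct}}.
\]

\begin{algorithm}[ht]
\caption{\textsc{General Links --- No Noise}}\label{alg:general}
\textbf{Input:} $m$ documents. Let $d=\lceil m^{1/(4k)}\rceil$ and $Q=[-1/d,1/d]^{k-1}$.\\
\textbf{Phase 1:} Project onto the orthogonal complement of the differences $\vec x^1-\vec x^2$. Take uniformly random orthonormal coordinates $(\vec z,y_k)$ centered at the first document.\\
\textbf{Phase 2:} Keep the documents with $\vec z\in Q$ and $|y_k|\le d^{-1/2}$. Fit $y_k$ by a least-squares polynomial $\hat\psi(\vec z)$ of degree at most $d$.\\
\textbf{Phase 3:} Among matrices with unit columns and $|\det B|\ge1/d$, locate a minimizer of $\int_Q\|T_{\hat\psi}(B,\vec z)\|^2\,d\vec z$ to within $e^{-2d}$.\\
\textbf{Output:} The normalized dual basis of its columns.
\end{algorithm}

\begin{theorem}[Learning]\label{thm:alg}
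Fix a model with $k\ge5$, a non-exceptional link, and a distribution $\P$ with a continuous density. With probability tending to one as $m\to\infty$, Algorithm~\ref{alg:general} has error at most $\exp(-m^{1/(4k)})$. For fixed $k$, its running time is polynomial in $n$ and $m$.
\end{theorem}

We prove Theorem~\ref{thm:alg} in Appendix~\ref{app:alg}. Both theorems rest on a geometric statement in which each topic may have its own function. From now on let $F=\sum_if_i(t_i)-1$, where the $f_i$ are analytic on intervals, $f_i'\ne0$, and no $f_i$ is affine. The differential and the Hessian of $F$ at a point are
\[
\nu=\sum_if_i'\,t_i\in R,\qquad D=\sum_if_i''\,t_i^2\in\Sym R,
\]
where the derivatives are evaluated at that point. A patch of $\{F=0\}$ is \emph{curved} if the direction $[\nu]$ maps it diffeomorphically onto an open subset of projective space.

\begin{theorem}[Rigidity]\label{thm:rigid}
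Let $k\ge5$, let $s_1,\dots,s_k$ be a basis of $R$, and let the $g_j$ be continuous and strictly monotone. Suppose that $\sum_jg_j(s_j)$ is constant on a curved patch. Then the $s_j$ are the $t_i$ up to order and scaling, or at least two $f_i$ are quadratic, or at least $k-2$ are exponential.
\end{theorem}

By analyticity it is enough to prove this on a smaller patch, and we shrink the patch freely. We may thus assume that all $f_i''\ne0$, and that $\nu$ avoids any finite list of proper subspaces of $R$. In particular, any $k-1$ given independent forms can be made into coordinates on the patch. Put
\[
L_t=\spn\{t_i^2\},\qquad L_s=\spn\{s_j^2\},\qquad I=L_t+L_s.
\]
We say the bases are \emph{split} if all $2k$ forms $t_i,s_j$ lie in the union of two three-dimensional subspaces. This is possible only when $k\le6$.

The proof uses four lemmas. The first introduces the multiplier. The next two show that its differential has a fixed direction, and the last shows that this forces exponentials.

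\begin{lemma}[Multiplier]\label{lem:mult}
On a smaller patch the $g_j$ are smooth, and near it $G:=\sum_jg_j(s_j)-\mathrm{const}=\kappa F$, with $\kappa$ smooth and nonzero. On the patch, $\mu=d\log|\kappa|\in R$ satisfies
\begin{equation}\label{eq:key}
D+2\mu\nu\in L_s.
\end{equation}
\end{lemma}

\begin{lemma}[Unsplit Bases]\label{lem:unsplit}
If $\mu\neq0$ and the bases are not split, then $[\mu]$ is constant on a smaller patch.
\end{lemma}

\begin{lemma}[Split Bases]\label{lem:split}
If $\mu\neq0$ and the bases are split, then $[\mu]$ is constant on a smaller patch.
\end{lemma}

\begin{lemma}[Fixed Direction]\label{lem:fixed}
If $\mu\ne0$, $[\mu]$ is constant, and at most one $f_i$ is quadratic, then at least $k-2$ of the $f_i$ are exponential.
\end{lemma}

Lemma~\ref{lem:split} is proved in Appendix~\ref{app:split}, and the others in the subsections below. We will use three elementary facts.

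\begin{claim}\label{cl:facts}
\emph{(a)} If $\sum_i\varphi_i(t_i)$ is constant on a patch, with $\varphi_i$ smooth and possibly vector-valued, then $\varphi_i'=f_i'N$ for one constant $N$ and all $i$.

\emph{(b)} If $y_1,\dots,y_r$ is a basis of a space $Y$ and $0\ne z\in Y$, then $zY$ has dimension at least $r-1$ modulo $\spn\{y_i^2\}$.

\emph{(c)} If $\sum_jc_js_j^2\in\Sym U$ for a subspace $U\subseteq R$, then $s_j\in U$ whenever $c_j\ne0$.
\end{claim}

\begin{proof}
(a) The differential is a multiple of $\nu$, so $\varphi_i'/f_i'$ does not depend on $i$. Being a function of $t_1$ alone and of $t_2$ alone, it is constant. (b) If $z$ involves $y_1$, the coefficients of $y_1y_j$ show that $zy_2,\dots,zy_r$ are independent modulo squares. (c) Contract with the basis dual to the $s_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Suppose at most one $f_i$ is quadratic. If $\mu$ is nonzero somewhere, the lemmas give $k-2$ exponentials. Otherwise \eqref{eq:key} gives $D(\vec y)\in L_s$ throughout the patch. Viewing $D(\vec y)$ as an invertible map $E\to R$, we see that all the $t_i$ and all the $s_j$ are eigenvectors of $D(\vec y')D(\vec y)^{-1}$. Its eigenvalues $f_i''(t_i(\vec y'))/f_i''(t_i(\vec y))$ are distinct for generic $\vec y'$ in the patch. So the two bases agree up to order and scaling.
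\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the first part, by Section~\ref{sec:prelim} and Theorem~\ref{thm:rigid}, it suffices to find a curved patch inside any patch. Shrink so that all $f_i''\ne0$. A tangent vector $\vec u$ is in the kernel of the derivative of $[\nu]$ exactly when $f_i''t_i(\vec u)=\lambda f_i'$ for some $\lambda$ and all $i$. So this derivative is invertible exactly when
\begin{equation}\label{eq:curved}
\sum_i(f_i')^2/f_i''\ne0.
\end{equation}
Suppose the sum vanishes on a patch, with all $f_i=f$. Claim~\ref{cl:facts}(a) gives $(f')^2=(cf+b)f''$ on an interval, and hence on $J$. Substituting in the sum gives $c+kb=0$. Then $f'=0$ at the point where $f=1/k$, a contradiction.

For the second part, take a compact set of mixtures on which each $t_i$ has a fixed nonzero sign. If $f$ is quadratic, let $(s_j)$ be a small nontrivial rotation of $(t_i)$. Since $\sum t_i^2=\sum s_j^2$, the function $F$ is separated in the $s_j$. If $f=a+be^{ct}$, take a small $\eta\ne0$, and let $s_1=t_1$ and $s_j=t_j+\eta t_1$ for $j>1$. Then
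\[
e^{c\eta t_1}F=e^{c\eta s_1}(ka-1+be^{cs_1})+\sum_{j>1}be^{cs_j}.
\]
In both cases $\sum_jg_j(s_j)=0$ on the documents, and $s_j$ stays in a compact interval that avoids $0$ and on which $g_j'\ne0$.

It remains to merge the $g_j$ into one function. Rescale the $s_j$ so that the $g_j$ are increasing and their intervals are disjoint, and number the intervals from left to right. Choose $0<b_1<\dots<b_k$ with sum one. For small $\lambda>0$, the functions $b_j+\lambda g_j$ are restrictions of a single smooth increasing $g:\R\to(0,1)$, and $\sum_jg(s_j)=1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mult} --- Multiplier}

Shrink the patch so that every coordinate of $\nu$ in the basis $s_j$ is nonzero. With $s_4,\dots,s_k$ fixed, the patch is locally a graph $s_3=\chi(s_1,s_2)$ with $\partial_2\chi\ne0$, and
\[
g_1(s_1)=\mathrm{const}-g_2(s_2)-g_3(\chi(s_1,s_2)).
\]
Integrate against a smooth bump function of $s_2$, and in the last term change the variable of integration to $s_3$. Now $s_1$ appears on the right only in a smooth factor, so $g_1$ is smooth. The same holds for each $g_j$.

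Since $G$ vanishes on the patch and $dF\ne0$, we have $G=\kappa F$ with $\kappa$ smooth. On the patch $dG=\kappa\nu$, so strict monotonicity prevents $\kappa$ from vanishing identically there. Shrink so that $\kappa\ne0$. The Hessian of $G$ lies in $L_s$, and on the patch it equals $\kappa(D+2\mu\nu)$. \qed

\subsection{Proof of Lemma~\ref{lem:unsplit} --- Unsplit Bases}

Since the patch is curved, we may regard $\mu$ as a smooth function of $\nu$ on an open cone in $R$. By \eqref{eq:key},
\begin{equation}\label{eq:prod}
\nu\,\mu(\nu)\in I.
\end{equation}
This is a failure of the weak Lefschetz property for an ideal generated by squares, a phenomenon studied in \cite{CFFHMSS}. We analyze it by differentiating twice.

Shrink the cone so that $\nu$ lies in no proper subspace spanned by some of the $2k$ forms, and so that $\nu^2\notin I$. The latter is possible because $\dim I\le2k<\dim\Sym R$. Then $P=\spn\{\nu,\mu\}$ has dimension two. Moreover,
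\begin{quote}
$(*)$ the $2k$ forms do not lie in the union of two four-dimensional subspaces that contain $\nu$.
\end{quote}
Indeed, the forms in such a subspace cannot span it, so the bases would be split.

Let $A:R\to R$ be the derivative of $\mu$ at $\nu$. Bars denote images in $\bar R=R/P$ and in $\Sym\bar R$. Differentiating \eqref{eq:prod} along $u$ gives $u\mu+\nu Au\in I$. Modulo $\nu$ these elements span $k-1$ dimensions, and $\nu\mu$ adds one more. All of them vanish modulo $P$, so
\begin{equation}\label{eq:dim}
\dim\bar I\le\dim I-k\le k.
\end{equation}
Differentiating a second time and reducing modulo $P$ gives
\begin{equation}\label{eq:second}
\bar u\,\overline{Av}+\bar v\,\overline{Au}\in\bar I\qquad\text{for all }u,v\in R.
\end{equation}

We will show that $AR\subseteq P$ on an open set. This suffices. It implies that $\nu\mapsto[\mu]$ has rank at most one. If the rank were one somewhere, then nearby the image would be a curve $[\gamma(\tau)]$, and $\nu$ would lie in $P=\spn\{\gamma(\tau),\gamma'(\tau)\}$. A smooth one-parameter family of planes cannot cover an open subset of $R$. So the rank is zero.

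\paragraph{Six or more topics.}
Let $r=k-2\ge4$, and choose a basis $y_1,\dots,y_r$ of $\bar R$ among the $\bar t_i$. The squares $y_i^2$ lie in $\bar I$, and by \eqref{eq:dim}, $\bar I$ has dimension at most two modulo them.

For $v\in P$, \eqref{eq:second} gives $\overline{Av}\,\bar R\subseteq\bar I$, so $\overline{Av}=0$ by Claim~\ref{cl:facts}(b). Thus $A$ induces a map $\bar A$ on $\bar R$. Suppose that $z=\bar Ay_1$ is not a multiple of $y_1$. By the same claim, the elements $y_jz+y_1\bar Ay_j\in\bar I$, for $j\ge2$, span at least $r-2$ dimensions modulo the squares and the multiples of $y_1$. The element $y_1z\in\bar I$ adds another dimension modulo the squares, which is too many. The same holds for every index, so $\bar Ay_i=a_iy_i$ for scalars $a_i$.

Now $(a_i+a_j)y_iy_j\in\bar I$, so at most two pairs $i<j$ have $a_i+a_j\ne0$. Suppose $\bar A\ne0$. If some $a_i$ were zero there would be at least $r-1$ such pairs, so all are nonzero. No three can share a sign, so $r=4$ and we may assume $a_1,a_2>0>a_3,a_4$. Then $\bar I$ is spanned by the squares, $y_1y_2$ and $y_3y_4$. Every element whose square is in $\bar I$ lies in $\spn\{y_1,y_2\}$ or in $\spn\{y_3,y_4\}$, which contradicts $(*)$. Hence $\bar A=0$.

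\paragraph{Five topics.}
Let $I^\perp$ be the space of symmetric bilinear forms $q$ on $R$ with $q(x,x)=0$ for each of the ten forms $x$. By \eqref{eq:dim}, $\dim\bar I<6$, so some nonzero $q\in I^\perp$ has $P$ in its kernel. Every such $q$ has rank three. Otherwise its zero set would lie in two hyperplanes containing $P$, contradicting $(*)$. Any two-dimensional space of real $3\times3$ matrices has a nonzero singular member, so $q$ is unique up to scale. Thus $\dim\bar I=5$, and \eqref{eq:dim} gives $\dim I=10$ and $\dim I^\perp=5$.

Choose $q$ smoothly in $\nu$, and let a dot denote the derivative along $u$. Then
\[
\dot q(\nu,\cdot)=-q(u,\cdot),\qquad\dot q(\mu,\cdot)=-q(Au,\cdot).
\]
So $q$ and all the $\dot q$ vanish on $P\times P$. By the first identity they span at least four dimensions of $I^\perp$. Hence $W=I\cap\Sym P$ has dimension at least two, and exactly two because $\nu^2\notin I$. It is the annihilator of a bilinear form on $P$, whose rank we may assume is constant. If that rank is two, $W$ is spanned over $\mathbb C$ by two squares $a^2,b^2$. If it is one, $W=aP$ for some $a\in P$.

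Consider any smooth $a(\nu)\in P\otimes\mathbb C$ with $a^2\in I\otimes\mathbb C$. Differentiating twice and applying $q$ gives $q(\dot a,\dot a)=0$ for every $u$. Since $q$ is nondegenerate on the three-dimensional space $\bar R$, the vectors $\dot a$ span at most one complex dimension modulo $P$.

In the rank-two case we can scale $a,b$ so that $\nu=a+b$, again because $\nu^2\notin I$. Then every $u$ equals $\dot a+\dot b$, which gives $\dim\bar R\le2$, a contradiction. So $W=aP$. Since $\nu\mu\in W$ and $\nu^2\notin W$, we may take $a=\mu$. By the previous paragraph, the bilinear form $q(u,Av)$ has rank at most one. By \eqref{eq:second} it is skew-symmetric, so it is zero. Hence $AR\subseteq\ker q=P$. \qed

\subsection{Proof of Lemma~\ref{lem:fixed} --- Fixed Direction}

Write $\mu=\theta\ell$, where $\ell=\sum_i\ell_it_i$ is fixed and $\theta\ne0$. On the patch $d\log|\kappa|=\theta\,d\ell$, so after shrinking, $\theta$ is a function of $\ell$. We first show that it is constant.

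By Claim~\ref{cl:facts}(b), the map $(H,y)\mapsto H+2\ell y$ on $L_t\times R$ has a kernel of dimension at most one. By \eqref{eq:key}, the pairs $(D,\theta\nu)$ therefore lie in a subspace of dimension at most $k+1$. Equivalently, the $2k$ functions $f_i''$ and $\theta f_i'$ span at most $k+1$ dimensions. The functions $\theta f_i'$ are independent, since the patch is curved.

Let $K$ consist of two indices with $\ell_j\neq0$, or of one if there is only one. Since $k\ge5$, we can number the topics so that $1,2\notin K$ and neither $f_1$ nor $f_2$ is quadratic. The dimension count gives a relation
\[
X:=a_1f_1''+a_2f_2''=\theta\sum_jm_jf_j',\qquad(a_1,a_2)\ne(0,0),
\]
with constant coefficients. The differential of $X/\theta(\ell)-\sum_jm_jf_j'$ is a multiple $\lambda\nu$ at each point of the patch. With $Y=X\cdot(1/\theta)'(\ell)$, this says that
\[
Y\ell_j-m_jf_j''=\lambda f_j'\qquad(j\ge3).
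\]
Take $j\in K$ and another index $j'\ge3$. After shrinking, $\ell_jf_{j'}'-\ell_{j'}f_j'\ne0$, so these two equations determine $Y$ as a function of $(t_j,t_{j'})$. There are at least two choices of $j'$, so $Y$ is a function of $t_j$ alone. If $|K|=2$ it is constant, and if $|K|=1$ it is a function of $\ell$. Wherever $(1/\theta)'\ne0$, it follows that $X$ is a function of $\ell$. But $X$ is a nonconstant analytic function of $(t_1,t_2)$, and $t_1,t_2,\ell$ are independent. So $\theta$ is constant, and we rescale $\ell$ to make $\mu=\ell$.

Write $\equiv$ for congruence modulo $L_s$. Equation \eqref{eq:key} now reads
\begin{equation}\label{eq:sum}
\sum_i\big(f_i''t_i^2+2f_i'\ell t_i\big)\equiv0.
\end{equation}
By Claim~\ref{cl:facts}(a), there is a fixed quadratic form $N$ with
\begin{equation}\label{eq:ode}
f_i'''t_i^2+2f_i''\ell t_i\equiv f_i'N\qquad\text{for all }i.
\end{equation}
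If $f_i$ is not exponential, then $f_i''/f_i'$ is not constant. Divide \eqref{eq:ode} by $f_i'$ and subtract its values at two suitable points. This gives $t_i(c_it_i+2\ell)\equiv0$, and then $N\equiv d_it_i^2$, for constants $c_i,d_i$.

Suppose that three of the $f_i$ are not exponential. Two of them, which we renumber as $1$ and $2$, have $t_1,t_2,\ell$ independent. For $i=1,2$, the form $t_i(c_it_i+2\ell)$ has rank two, so by Claim~\ref{cl:facts}(c) the plane $\spn\{t_i,\ell\}$ is spanned by two of the $s_j$. The two planes meet in $\R\ell$, so $\ell$ is a multiple of some $s_j$. Consequently,
\begin{equation}\label{eq:axis}
\ell y\equiv0\quad\text{if and only if}\quad y\in\R\ell.
\end{equation}
Thus $c_1,c_2\ne0$, and $N\equiv-2(d_i/c_i)\ell t_i$ for $i=1,2$. Subtracting and using \eqref{eq:axis} gives $d_1=d_2=0$, so $N\equiv0$.

Now take any $i$ with $t_i\notin\R\ell$. By \eqref{eq:ode} and \eqref{eq:axis}, $f_i'''\ne0$ and $t_i^2\equiv-2e_i\ell t_i$, where $e_i=f_i''/f_i'''$ is a nonzero constant. As before, $\spn\{t_i,\ell\}$ is then spanned by $\ell$ and one other $s_j$. There are only $k-1$ such planes. So either some $t_i$ lies in $\R\ell$, or two of the $t_i$ share a plane. In either case at most two coordinates $\ell_i$ are nonzero.

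Finally, for $t_i\notin\R\ell$, the function $b_i=f_i'-e_if_i''$ is constant, and the $i$th term of \eqref{eq:sum} is congruent to $2b_i\ell t_i$. For $t_i\in\R\ell$ that term is congruent to zero, and we set $b_i=0$. By \eqref{eq:sum} and \eqref{eq:axis}, $\sum_ib_it_i\in\R\ell$. So $f_i'=e_if_i''$ for each of the at least $k-2$ indices with $\ell_i=0$. These $f_i$ are exponential, a contradiction. \qed

\section{Sharpness, Extensions, and Open Problems}

\subsection{Fewer Than Five Topics}

The first part of Theorem~\ref{thm:main} fails for $k=2,3,4$. For $k=2$, a short arc is the graph of a monotone function in any generic basis, whatever the link. For $k=3$ and $f(t)=\log t$, the surface $t_1t_2t_3=e$ also has the equation
\[
(t_1+t_2)^2-(t_1-t_2)^2-4e/t_3=0.
\]
For $k=4$, take $f(t)=\frac14+\sin t$, and let $s_{1,2}=(t_1\pm t_2)/2$ and $s_{3,4}=(t_3\pm t_4)/2$. The surface is
\[
\sin s_1\cos s_2=-\sin s_3\cos s_4,
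\]
and taking logarithms of absolute values separates the variables. Near a generic point, each example becomes an explanation with a single function $g$, as in the proof of Theorem~\ref{thm:main}.

We do not know the full list of exceptions for three or four topics. The planar webs of Pirio and Tr\'epreau \cite{PT} suggest that elliptic functions will appear in it.

\subsection{A Different Link for Each Topic}

Theorem~\ref{thm:rigid} applies when each topic has its own non-affine link, provided \eqref{eq:curved} holds somewhere on the patch. Both of its counts are tight. Two quadratic $f_i$ of the same convexity can be rotated into each other after rescaling. For exactly $k-2$ exponentials, consider
\[
e^{t_1}+e^{2t_1}+e^{t_2}+e^{2t_2}-\sum_{i>2}e^{t_i}=0.
\]
Here the sum in \eqref{eq:curved} equals $-\sum_{i\le2}e^{2t_i}/(1+4e^{t_i})$, which is nonzero. Multiplying the equation by $e^{-2(t_1+t_2)/3}$ separates it in the forms $t_1-2t_2$, $t_2-2t_1$, and $t_i-\frac23(t_1+t_2)$ for $i>2$.

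\subsection{Memberships and Efficiency}

In a faithful explanation we may scale so that $s_j=t_j$. The smoothing argument of Lemma~\ref{lem:mult} and Claim~\ref{cl:facts}(a) then give $g_j=\lambda f+b_j$ on the patch. So on a connected open set of mixtures, the memberships are determined up to $\vec w\mapsto\lambda\vec w+\vec b$. Some ambiguity of this kind is unavoidable, since $\lambda f+(1-\lambda)/k$ explains the same corpus as $f$.

Theorem~\ref{thm:alg} is asymptotic. The number of documents at which its rate takes effect depends on the model, and we have not bounded it. Whether the guarantees of Theorem~\ref{thm:poly} extend to a link such as the logistic remains open.

\appendix

\section{Omitted Proof from Section~\ref{sec:poly} --- Polynomial Links}\label{app:gap}

\subsection{Proof of Lemma~\ref{lem:gap}}

All constants here depend only on $f$. We first work in $r$ variables. Let $F_c=\sum_{i\le r}f(t_i)-c$. Its leading form is a multiple of $\sum_{i\le r}t_i^d$, which is irreducible because $r\ge3$. So $F_c$ is irreducible, and a polynomial of degree at most $d$ that vanishes on a patch of $\{F_c=0\}$ is a scalar multiple of $F_c$.

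Consider the compact set of pairs $(\vec w,p)$, where $\vec w\in[0,1]^r$ and $p$ is a unit-norm polynomial of degree at most $d$ orthogonal to $F_c$, with $c=\sum_iw_i$. Since $f^{-1}$ is analytic on a neighborhood of $[0,1]$, we may view $p$ as an analytic function of the weights. It does not vanish identically on the slice through $\vec w$, so a derivative of some order, in some direction within the slice, is nonzero at $\vec w$. That derivative stays bounded away from zero for nearby pairs. Take a finite cover by such neighborhoods. Proposition~\ref{prop:sublevel} and Fubini's theorem show that $\{|p|\le\eta\}$ has volume at most $C\eta^{1/C}$ in the slice, uniformly in $c$, $p$ and $\eta\le1$.

Under a density bounded by $\rho$, we therefore have $|p|\ge(2C\rho)^{-C}$ with probability at least $1/2$. By homogeneity, every $p$ of degree at most $d$ satisfies
\begin{equation}\label{eq:slice}
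\min_\lambda\|p-\lambda F_c\|\le(2\rho)^{O(1)}(\E\,p^2)^{1/2}.
\end{equation}

Now let $p$ have $k$ variables, and let $\E\,p^2=\eta^2$. By Markov's inequality and a union bound, there is a mixture $\vec w^0$ at which, for every $K$ of size $r$, the conditional density is at most $\rho$ and the conditional expectation of $p^2$ is at most $4k^r\eta^2$. Expand $p$ and $F$ about the corresponding point $\vec t^0$. Call a quantity \emph{small} if its absolute value is at most $(k\rho)^{O(1)}\eta$.

By \eqref{eq:slice}, for each $K$ there is $\lambda_K$ such that $p-\lambda_KF$ has small coefficients on all monomials in the variables of $K$. If $1\in K$, the coefficient of $t_1-t_1^0$ shows that $\lambda_K-\lambda$ is small, where $\lambda=\partial_1p(\vec t^0)/f'(t_1^0)$. Every monomial of degree at most $d$ has its variables in some $K$ that contains $1$. So all coefficients of $p-\lambda F$ are small. The coordinates of $\vec t^0$ are bounded, so this remains true when we expand about the origin. \qed

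\section{Technical Tools}

\begin{prop}[{\cite[Theorem 2.3]{BCMV}}]\label{prop:tensor}
Let $T=\sum_{i\le k}\vec p_i\otimes\vec q_i\otimes\vec r_i$, with factors of bounded norm. Suppose the matrices $(\vec p_i)$ and $(\vec q_i)$ have condition number at most $\kappa$, and the lines spanned by the $\vec r_i$ make pairwise angles at least $\delta$. Given $T$ with entrywise error at most $\epsilon/\poly(\kappa,1/\delta,\text{dimension})$, a randomized polynomial-time algorithm returns each rank-one term to within $\epsilon$, with high probability.
\end{prop}

\begin{prop}[Sublevel estimate \cite{CCW}]\label{prop:sublevel}
If $j\ge1$ and a smooth real function satisfies $|\varphi^{(j)}|\ge\lambda>0$ on an interval, then $\{|\varphi|\le\eta\}$ has length at most $C_j(\eta/\lambda)^{1/j}$ in that interval.
\end{prop}

\begin{prop}[{\L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}}]\label{prop:loj}
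Let $\Phi,\Psi$ be continuous semialgebraic functions on a compact semialgebraic set. If $\Psi$ vanishes wherever $\Phi$ does, then $|\Psi|\le C|\Phi|^c$ for some $C,c>0$.
\end{prop}

\section{Omitted Proofs from Section~\ref{sec:general} --- General Links}

\subsection{Proof of Lemma~\ref{lem:split}}\label{app:split}

After renumbering, one of the two subspaces is $\Pi_1=\spn\{t_1,t_2,t_3\}$. If $k=5$, the other is $\Pi_2=\spn\{o,t_4,t_5\}$ for some nonzero $o\in\Pi_1$. If $k=6$, it is $\Pi_2=\spn\{t_4,t_5,t_6\}$, and we set $o=0$.

Write $\nu=\nu_1+\nu_2$ and $D=D_1+D_2$, where the first summands collect the indices $i\le3$. Write $G=G_1+G_2$ and $L_s=L_1\oplus L_2$, where the first summands collect the $s_j$ in $\Pi_1$. Let $\omega=f_1+f_2+f_3$.

Moving $(t_1,t_2,t_3)$ while keeping $\omega$ and $o$ fixed changes neither $F$ nor $G_2$. Since $G=0$ on the patch, locally $G_1=\phi(\omega,o)$ for a smooth $\phi$. Also $G_2=-\phi(\omega-F,o)$, because both sides depend only on the forms in $\Pi_2$ and they agree on the patch. Expanding $G=\phi(\omega,o)-\phi(\omega-F,o)$ in powers of $F$, we find that on the patch $\kappa=\phi_\omega$ and
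\[
\mu=\tfrac\alpha2(\nu_1-\nu_2)+\beta o,\qquad\text{where }(\alpha,\beta,\gamma)=(\phi_{\omega\omega},\phi_{\omega o},\phi_{oo})/\phi_\omega .
\]
It is enough to prove that $\alpha=0$. Suppose instead that $\alpha\ne0$ on a patch. The Hessians of $G_1$ and $G_2$ give
\begin{align}
D_1+\alpha\nu_1^2+2\beta o\nu_1+\gamma o^2&\in L_1,\label{eq:one}\\
D_2-\alpha\nu_2^2+2\beta o\nu_2-\gamma o^2&\in L_2.\label{eq:two}
\end{align}
Each holds on an open set in three variables. Since $f_i''\ne0$, we may use $x_i=f_i'$ as a coordinate in place of $t_i$.

\paragraph{Step 1: $D_1+\alpha\nu_1^2\in L_1$ is impossible.}
Suppose it holds. As $\nu_1$ ranges over an open subset of $\Pi_1$, we get $\Sym\Pi_1=\spn\{t_1^2,t_2^2,t_3^2\}\oplus L_1$. In particular, three of the $s_j$ form a basis of $\Pi_1$. Let $q_i(x)$ be the coefficient of $t_i^2$ in this decomposition of $(\sum_{j\le3}x_jt_j)^2$. Then $q_i$ is $x_i^2$ plus mixed terms, it vanishes at the coordinates of these three $s_j$, and $f_i''=-\alpha q_i(x)$.

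Write $f_i''=\delta_i(x_i)$. The ratios $\delta_i/\delta_j=q_i/q_j$ are homogeneous of degree zero. By Euler's identity, $x_i\delta_i'/\delta_i$ is the same for all $i$, and so is a constant $p$. Thus $x_1\partial_1\log|q_1/q_2|=p$, an identity of rational functions. Letting $x_1\to\infty$ gives $p=2-\deg_{x_1}q_2\in\{1,2\}$.

Now $\delta_i=c_ix_i^p$, and $h=q_i/(c_ix_i^p)$ does not depend on $i$. So $h$ is a nonzero homogeneous polynomial of degree $2-p\le1$. It vanishes at every nonzero common zero of the $q_i$, and hence on a basis of $\Pi_1$. This is a contradiction.

Step 1 settles $k=6$. From now on $k=5$.

\paragraph{Step 2: $\alpha$ and $\gamma$ depend only on $\omega$, and $\beta$ is constant.}
Differentiate \eqref{eq:two} in $o$, with $t_4,t_5$ fixed. This gives $-\alpha_o\nu_2^2+2\beta_oo\nu_2-\gamma_oo^2\in L_2$. If this form were nonzero, Claim~\ref{cl:facts}(c) would put some $s_j\notin\Pi_1$ in $\spn\{o,\nu_2\}$. Then $\nu\in\Pi_1+\R s_j$, which we exclude by shrinking. So $\alpha_o=\beta_o=\gamma_o=0$, and also $\beta_\omega=\alpha_o=0$.

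The dimension of $L_2$ is two or three. We rule out each in turn.

\paragraph{Step 3: $\dim L_2=2$ is impossible.}
Say $s_4,s_5\notin\Pi_1$. Choose $\vec e\in E$ with $s_4(\vec e)=s_5(\vec e)=0$ and $o(\vec e)=1$, and let $e_i=t_i(\vec e)$. Contracting \eqref{eq:two} with $\vec e$ gives
\[
\gamma=\beta\nu_2(\vec e),\qquad e_if_i''=cf_i'\quad(i=4,5),\qquad\text{where }c=\alpha\nu_2(\vec e)-\beta.
\]
Here $c$ is a function of $t_4$ alone and of $t_5$ alone, so it is constant. If $c=0$, then $e_4=e_5=0$, and hence $\beta=0$.

If $c\ne0$, then $e_4,e_5\ne0$, and $c+\beta=\alpha\nu_2(\vec e)$ is a nonzero constant. Reduce \eqref{eq:two} modulo $o$ and multiply by $\nu_2(\vec e)$. We find that
\[
c(e_4x_4+e_5x_5)\Big(\frac{x_4}{e_4}t_4^2+\frac{x_5}{e_5}t_5^2\Big)-(c+\beta)(x_4t_4+x_5t_5)^2
\]
lies in a fixed two-dimensional space for an open set of $(x_4,x_5)$. The coefficients of $x_4^2$ and $x_5^2$ are $-\beta t_4^2$ and $-\beta t_5^2$, while that of $x_4x_5$ has a nonzero $t_4t_5$ term. These must be dependent, so again $\beta=0$.

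In both cases $\beta=\gamma=0$, and \eqref{eq:one} contradicts Step 1.

\paragraph{Step 4: $\dim L_2=3$ is impossible.}
Say $L_1=\spn\{s_1^2,s_2^2\}$. Let $\xi=\nu_1+(\beta/\alpha)o=\sum_{i\le3}\xi_it_i$. Take a curve in $(t_1,t_2,t_3)$-space along which $\omega$ and $t_1$ are constant, chosen so that the constant $\xi_1$ is nonzero. By Step 2, both $\xi_2$ and $\xi_3$ are strictly monotone along it, and \eqref{eq:one} becomes $D_1+\alpha\xi^2+\mathrm{const}\cdot o^2\in L_1$ with $\alpha$ constant.

Let $\mathcal Q$ be the space of quadratic forms on $\Pi_1$ that vanish at $s_1,s_2,t_2,t_3$. It has dimension at least two, and its members have the form
\[
q(\xi)=c_0\xi_1^2+c_1\xi_1\xi_2+c_2\xi_1\xi_3+c_3\xi_2\xi_3 .
\]
Applying $q$ to the relation above shows that $q(\xi)$ is constant along the curve. Modulo constants, the functions $\xi_2,\xi_3,\xi_2\xi_3$ span at least two dimensions there: if $\xi_3$ is affine in $\xi_2$, then $\xi_2\xi_3$ is not. So the triples $(c_1,c_2,c_3)$ span at most one dimension, and therefore $\xi_1^2\in\mathcal Q$. This means that $s_1,s_2\in\spn\{t_2,t_3\}$. But then $\xi_1\xi_2\in\mathcal Q$ as well, and it is not constant along the curve. \qed

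\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

Phase 1 finds $E$ with probability tending to one. Condition on the first document and on the random coordinates of $E$. Almost surely, near the origin, $S$ is the graph of an analytic function $\psi$, and the density of $\vec z$ on this graph is bounded below. By dominated convergence it suffices to prove the result under this conditioning. Constants may depend on it, but not on $m$.

\paragraph{The zeros of $T_\psi$.}
Let $Z$ be the finite set of matrices whose columns are the normalized dual basis of the $\vec v_i$, up to order and signs. We claim that an invertible $B$ with unit columns has $T_\psi(B,\cdot)=0$ near the origin if and only if $B\in Z$.

On tangent vectors $\nabla^2\psi$ is proportional to $D$. For $B\in Z$, the vectors $\vec b_{ij}$ and $\vec b_{i'j'}$ have disjoint supports in the coordinates $t_i$, so $T_\psi=0$.

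For the converse we use the classical separability criterion of Leontief \cite{Leo}, adapted to one level set. Let $s_i$ be the basis dual to $B$, and pass to a curved patch on which all $h_i\ne0$. The equation $T_\psi=0$ says that $h_i/h_j$ has zero derivative along each $\vec b_{i'j'}$. These vectors span the tangent directions annihilated by $s_i$ and $s_j$. So locally $\lambda_{ij}=\log|h_i/h_j|$ is a function of $(s_i,s_j)$. Since $\lambda_{ij}-\lambda_{il}=\lambda_{lj}$, the derivative $\partial_{s_i}\lambda_{ij}$ depends only on $s_i$, and not on $j$. Hence $\lambda_{ij}=\gamma_i(s_i)-\gamma_j(s_j)$ for suitable $\gamma_i$. With $g_i'=\mathrm{sign}(h_i)e^{\gamma_i}$, the sum $\sum_ig_i(s_i)$ is constant on the patch. Theorem~\ref{thm:rigid} gives $B\in Z$.

\paragraph{Phase 2.}
For large $d$, the retained documents are exactly those on the graph over $Q$. Divide $Q$ into equal cubes of side $1/(2kd^3)$. Each has probability $\Omega(m^{-3/4})$, so with probability tending to one each contains a document.

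A polynomial $p$ of degree at most $d$ satisfies the Markov inequality $\max_Q|\partial_ip|\le d^3\max_Q|p|$. So $\max_Q|p|$ is at most twice the maximum of $|p|$ over the retained documents. Let $\psi_d$ be the Taylor polynomial of $\psi$ of degree $d$. Analyticity gives $\|\psi-\psi_d\|_{C^2(Q)}\le(C/d)^{d-1}$. On the documents, $\hat\psi-\psi_d$ is an orthogonal projection of $\psi-\psi_d$, so its values are at most $\sqrt m\,(C/d)^{d-1}$ in size. Two more uses of the Markov inequality give, for large $d$,
\[
\|\hat\psi-\psi\|_{C^2(Q)}\le\eta:=d^{-d/2}.
\]

\paragraph{Phase 3.}
Let $\|\cdot\|_Q$ be the root mean square over $Q$, and let $\hat B$ be any exact minimizer. For large $d$ the members of $Z$ are feasible, and $T_{\hat\psi}-T_\psi=O(\eta)$ uniformly. Hence $\|T_\psi(\hat B,\cdot)\|_Q=O(\eta)$.

The germs $T_\psi(B,\cdot)$ are polynomial in $B$, so they lie in one finite-dimensional space of analytic germs. For some $r$, an element of this space is determined by its Taylor coefficients of order at most $r$. Let $\Phi(B)$ be the Euclidean norm of these coefficients. The Taylor polynomial has $Q$-norm $\Omega(d^{-r}\Phi(B))$, and the remainder has $Q$-norm $O(d^{-r-1}\Phi(B))$. So $\Phi(\hat B)=O(d^r\eta)$.

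On matrices with unit columns, $|\det B|\,\mathrm{dist}(B,Z)$ vanishes wherever $\Phi$ does. Proposition~\ref{prop:loj} gives
\[
\mathrm{dist}(\hat B,Z)\le Cd\,(d^r\eta)^c\le e^{-2d}
\]
for large $d$. Taking the normalized dual basis is Lipschitz near $Z$, so the error is $O(e^{-2d})$, which is eventually at most $\exp(-m^{1/(4k)})$.

Phases 1 and 2 are linear algebra. In Phase 3, for fixed $k$, the objective is a polynomial of fixed degree in a fixed number of variables. The statement that a given box contains a minimizer is a fixed first-order formula in the coefficients, $d$ and the box. By quantifier elimination \cite{BCR} it can be decided in a constant number of operations, so bisection locates a minimizer to within $e^{-2d}$ in $O(d)$ steps. \qed

\end{document}
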